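# The Value of the Cascading Failure Game Is a Programmable Function of the Capacity Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cascading failure game of Shakarian, Lei and Lindelauf, customers draw power along shortest paths from their nearest sources, and each line can carry $1+\alpha$ times its initial load. We ask how the minimax value can depend on the margin $\alpha$. On any range $[1/M,M]$, and for any budgets that allow an attack, it can follow any Boolean circuit. We build a grid of maximum degree three in which the expected fraction of customers lost under optimal play is within $\varepsilon$ of the circuit's output on the binary digits of $\alpha/(1+\alpha)$. The size is polynomial in the circuit, the budgets, $M$ and $1/\varepsilon$. The construction uses lines that initially carry no load.

Consequently, the value can swing $2^n$ times between almost no damage and almost total blackout on a grid with $n^{O(1)}$ nodes. Deciding whether a range contains a safe margin is NP-complete even against one-node attacks. Large upgrades, however, are safe. With $\ell$ customers and $m$ lines, multiplying all capacities by $U$ newly disconnects fewer than $\ell m/U$ customers under any attack, and this bound is tight up to a constant factor.

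**Keywords:** power grid defense, cascading failure, capacity margin, computational complexity

## 1. Introduction

Spare line capacity is the most obvious protection against a cascade of overloads. Cascade models usually describe it by one number, the margin by which a capacity exceeds the normal load [5, 8]. Shakarian, Lei and Lindelauf [10] built an attacker–defender game on such a model. On an undefended Italian grid, they observed that a greedy attacker's payoff falls roughly linearly as the margin grows. Simulations of other models show that extra margin occasionally enlarges a particular cascade [1, 9]. This leaves a basic question: which margin–payoff curves are possible when both players adapt optimally to the margin?

We show that, on a compact range of positive margins, essentially all curves are. Section 2 recalls the game. Section 3 constructs grids in which the cascade reads off the binary digits of $\alpha/(1+\alpha)$, evaluates a prescribed circuit on them, and disconnects the fraction of customers that the circuit specifies. Neither player can shift this outcome appreciably in their own favor. Every continuous curve with values in $[0,1]$ can therefore be approximated, including an increasing line.

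Section 4 turns to the choice of a margin. For fixed budgets the game at one margin is solvable in polynomial time, but deciding whether a range contains a safe margin is NP-complete. With no hardening and the attack budget in the input, it is $\Sigma_2^p$-complete. Section 5 determines, up to a constant factor, how large a uniform upgrade must be before it is certain to hurt no customer. Section 6 compares these results with earlier work.

## 2. Technical Preliminaries

We use the model of [10]. A *grid* is an undirected graph $G=(V,E)$ with disjoint sets $V_{src}$ of *sources* and $V_{ld}$ of *customers*. Edges are called *lines*. Put $\ell=|V_{ld}|\ge1$ and $m=|E|\ge1$. A customer is *served* in a subgraph $H$ if $H$ connects it to a source.

**Definition 2.1 (Load).** The *routes* of a served customer are the shortest paths in $H$ from it to its nearest sources. Its unit demand is divided equally among these sources, and each share is divided equally among the routes to that source. The total demand crossing line $e$ is $\mathit{load}_H(e)$.

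**Definition 2.2 (Cascade).** At margin $\alpha\ge0$, line $e$ has capacity $(1+\alpha)\mathit{load}_G(e)$. After a node set $A$ is deleted, the cascade proceeds in rounds $1,2,\dots$. In each round, loads are computed in the current graph, and all lines whose load exceeds their capacity are deleted. The number of customers not served in the final graph, including those in $A$, is $p_\alpha(A)$.

A line with $\mathit{load}_G(e)=0$ is *idle*. It fails as soon as it is used.

**Definition 2.3 (Value).** The attacker picks a set $V_a$ of at most $k_a\ge1$ nodes, and the defender hardens a set $V_d$ of at most $k_d\ge0$ nodes. With $\mathbf{Pr}_d$ ranging over distributions on the defender's sets,
$$\mathrm{val}(\alpha)=\min_{\mathbf{Pr}_d}\ \max_{V_a}\ \mathbb{E}_{V_d\sim\mathbf{Pr}_d}\,p_\alpha(V_a\setminus V_d).$$

The spare fraction of a loaded line's capacity is $\theta(\alpha)=\alpha/(1+\alpha)$. Let $d(\alpha)=d_1\dots d_n$ be its first $n$ binary digits, that is, the $n$-bit expansion of $\lfloor 2^n\theta\rfloor$. For $0\le y<1$,
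$$\frac1{1-y}>1+\alpha\iff y>\theta. \tag{1}$$

## 3. Programming the Value

Our grid consists of many small gadgets and one special customer $f$. When $f$ loses its supply, it tries a sequence of backup connections and destroys one per round. This sequence acts as a program that operates the gadgets.

Throughout this section, $M\ge1$ is an integer, $\alpha\in[1/M,M]$, $k=k_a$, and $A$ is an arbitrary set of at most $k$ deleted nodes.

**Definition 3.1 (Cells and programs).** A *cell* is a connected graph of maximum degree three with at least one source, possibly some customers, and some other nodes of degree at most two, called *ports*. A *program* on disjoint cells is a list of *instructions* $I_1,\dots,I_T$, each an ordered list of one or two ports. No port is listed twice, and every cell has a listed port.

Fix an integer $\Lambda$ larger than both $k+1$ and the number of nodes in any cell, and an integer $R\ge1$. We join the cells into a grid using new nodes as follows.

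- Each instruction has a *junction* node. Paths called *leads* join the junction to the instruction's ports. The lead to the first port has length $4\Lambda$, and the lead to the second has length $5\Lambda$.
- On each lead, the nodes at distances $1,\dots,k+1$ from the port each receive a *guard*: a pendant path of length $3\Lambda$ ending in a new source.
- The *feeder* is a path of length $L=4\Lambda T+R+1$ from a new customer $f$ to a new source. Its node at distance $4\Lambda g$ from $f$ is *tap* $g$, for $1\le g\le T$. The $R$ interior nodes after the last tap are *triggers*.
- A path of length $L$, the *stem* of $I_g$, joins tap $g$ to the junction of $I_g$.

The grid is connected and has maximum degree three. Initially $f$ uses only the feeder, and every other customer stays in its own cell. Thus stems, leads and guards are idle, and the lines of a cell have the capacities they would have if the cell stood alone.

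In a given round, a path is *whole* if all its nodes and lines are present at the start of that round. A node of a cell is *live* if a whole path inside the cell joins it to a source, and *dead* otherwise.

**Lemma 3.1.** *In every round:*

*(a) every whole lead has a whole guard;*

*(b) no route crosses a lead from its port to its junction;*

*(c) a route that reaches a live node stays in that node's cell from then on.*

*Proof.* A whole lead has never carried load, because its lines are idle. Routes can reach its guards only along it, so they have not carried load either. The set $A$ meets at most $k$ of these $k+1$ disjoint guards. This proves (a).

Every final segment of a route is a shortest path to the set of sources. By (a), the port of a whole lead is within distance $k+1+3\Lambda<4\Lambda$ of a source, which gives (b). A live node is within distance $\Lambda$ of a source, whereas a path to a source that leaves the cell must cross an entire guard or lead. This gives (c). ∎

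So the lines of a cell are loaded only by its own customers and by $f$. We say that a port is *pulled* in a round if all routes of $f$ arrive at it along its lead and then stay in its cell. In that case $f$ loads the cell exactly as a customer at that port would, and every line of the lead fails.

Call $I_g$ *executed* if $A$ meets the feeder and the first node of $A$ on it, seen from $f$, lies beyond tap $g$. The executed instructions form a prefix of the program. Call $I_g$ *clean* if $A$ misses its stem, leads and guards.

**Lemma 3.2.** *The customer $f$ loads a cell only by pulling a port of an executed instruction. The executed instructions have rounds $t_1\le t_2\le\cdots$ such that:*

*(a) at most one port of $I_g$ is ever pulled, and only in round $t_g$; if one is, all later instructions have strictly later rounds;*

*(b) if $I_g$ is clean, the first of its ports that is live in round $t_g$, if there is one, is pulled.*

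*Proof.* By Lemma 3.1(b), only $f$ uses the feeder and the stems. In particular, no feeder line is ever overloaded. If $A$ contains $f$ or misses the feeder, there is nothing more to prove.

Otherwise, a route of $f$ follows the stem of an executed instruction $I_g$ and enters one of its leads. Suppose it entered a cell and left again. By Lemma 3.1(b) it would end in a guard of the exit lead. Turning off at a whole guard of the entry lead would be shorter, so this does not happen. The route therefore has one of three forms, which we call *options* of $I_g$:

| Option | Length beyond the junction |
|---|---|
| through the first port, staying in its cell | in $(4\Lambda,5\Lambda)$ |
| through the second port, staying in its cell | in $(5\Lambda,6\Lambda)$ |
| directly into a guard of $I_g$ | in $(6\Lambda,8\Lambda)$ |

The part up to the junction has length $4\Lambda g+L$. Hence in each round $f$ uses the first instruction that has a whole option, and the first available form of option for that instruction. The stem then carries one unit and fails, so the instruction is never used again.

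Put $t_1=1$. Put $t_{g+1}=t_g+1$ if $I_g$ has a whole option in round $t_g$, and $t_{g+1}=t_g$ otherwise. Options are never regained. By induction, $f$ uses only instructions before $I_g$ in rounds before $t_g$, and none of those has a whole option from round $t_g$ on. This proves (a).

Now let $I_g$ be clean, and let one of its ports be live in round $t_g$. That port was live in all earlier rounds, so by Lemma 3.1 no customer of a cell has used its lead. Nor has $f$ used this lead or the stem. Both are therefore whole, and the port provides an option. A dead port provides none. This proves (b). ∎

**Signals.** A *wire* is an instruction $(o,i)$, where $o$ is an output port of one cell and $i$ is an input port of another. If the wire is executed, $o$ has *value* 1 when it is dead in the wire's round, and value 0 otherwise. The input $i$ *receives* this value. An input listed alone receives 1, and an unlisted input receives 0.

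By Lemma 3.2, an input whose instruction is clean and executed is pulled exactly when it receives 1 and is still live. We now describe three kinds of cell.

**The NAND cell.** For $h$ outputs, take a path
$$c,\ o_1,q_1,q_1',\ \dots,\ o_h,q_h,q_h',$$
called the *spine*. Join $q_h'$ to two inputs, each adjacent to its own source. Attach a pendant path of length $3h+3$ to $c$, and one of length $3h+2$ to each $q_j$, each ending in its own source. The ports are the inputs, the outputs $o_j$ and the *clock* $c$. There are no customers, so every line is idle. The program lists the instruction $(c)$ after those of the inputs and before those of the outputs.

**Lemma 3.3.** *Suppose that $A$ misses the cell and $(c)$ is clean. Each input is live in the round of its instruction. Each output with an executed wire has value 0 if both inputs were pulled, and value 1 otherwise.*

*Proof.* Pulling an input destroys only the line to its own source. The clock is then live and is pulled.

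If some input was not pulled, its source is at distance $3h+2$ from $c$. The pendant paths give distances of at least $3h+3$. So the entire spine carries one unit and fails, and all outputs are dead.

If both inputs were pulled, the clock uses its own pendant path, because the other remaining sources are at distance at least $3h+4$. Only that path fails. A later pull at $o_j$ destroys only $o_jq_j$ and the pendant path of $q_j$. So every output is live until it is itself pulled. ∎

**The comparator cell.** This cell measures the margin. Put $Q=M+1$ and $\rho=Q(n+1)$. Take an *upper rail* $u_0,\dots,u_\rho$ and a *lower rail* $v_1,\dots,v_{\rho+1}$, both paths. The node $u_0$ is a customer, and $v_{\rho+1}$ is the only source. Attach a pendant path of $2M$ further customers to $v_1$.

For $1\le j\le\rho$, *rung* $j$ consists of a line $u_jw_j$ and a chain from $w_j$ to $v_j$. The chain alternates $n+1$ single lines with $n$ blocks. A block is either a path of length two or two such paths in parallel. All rungs have the same length, and a rung with $s$ doubled blocks has $2^s$ shortest crossings.

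Divide the rungs into $n+1$ groups of size $Q$. For $i\le n$, each rung of group $i$ has $2^{n-i}$ crossings, and its node $w_j$ is an input. Each rung of group $n+1$ has one crossing, and one of these rungs has the output as its node $w_j$.

Between the input instructions and the output's wire, the program has a *pause*. This is a one-port instruction on a separate cell consisting of a port adjacent to a source.

**Lemma 3.4.** *Suppose that $A$ misses the comparator and its pause cell, and that all their instructions are clean and executed. If every input of group $i$ receives $x_i$, then the output has value 1 if and only if $x=\sum_{i=1}^n x_i2^{-i}$ exceeds $\theta$.*

*Proof.* The $2M$ extra customers use the lower rail. Each of its lines therefore has capacity at least $2M(1+\alpha)\ge 2M+2$, which covers all customers of the cell together with $f$. So the lower rail never fails. Neither does the pendant path, whose loads never increase.

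A route of $u_0$ follows the upper rail, crosses one rung, and follows the lower rail. All rungs tie. There are $Q(2^n-1)+Q=Q2^n$ routes, and they have equal weight because they end at the same source. So a rung of group $i\le n$ initially carries $2^{-i}/Q$.

Consider a round before the output is read. Let $y$ be the total initial load of the rungs pulled so far. Suppose, inductively, that these rungs are cut and that no line of the cell outside them has failed. The routes of $u_0$ are then its initial routes through the other rungs, with weights multiplied by $1/(1-y)$.

If $y\le\theta$, then by (1) this overloads nothing. A pull at an input $w_j$ in this round goes down rung $j$ and along the lower rail, since going through $u_j$ is longer by at least two. The first line of the chain has capacity at most $(1+M)/(2Q)=1/2$, so it fails. The inductive hypothesis is preserved, and the output stays live.

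If $y>\theta$, then by (1) every line of every unpulled rung fails. The output is dead from the next round on.

We always have $y\le x$. Moreover, $y=x$ in the round of the pause unless the second case has already occurred. The output is read in a later round, so the lemma follows. ∎

**The town cell.** Towns hold almost all the customers. Put $K=k(M+1)+1$. Take a path $u_0,\dots,u_K$ in which $u_0$ is a customer. For $1\le j\le K$, *branch* $j$ consists of a line from $u_j$ to an input $w_j$, followed by a path of length $K+1-j$ to a source of its own.

**Lemma 3.5.** *Suppose that $A$ misses the town. If at most $k$ inputs are pulled, its customer is served at the end. If all inputs receive 1 through clean executed instructions, it is not.*

*Proof.* All $K$ sources are at distance $K+2$ from $u_0$. So each branch has initial load $1/K$ and capacity at most $(1+M)/K<1$. A pull at $w_j$ on a whole branch goes to that branch's source, and destroys the path to it and the lead of $w_j$.

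After $s<K$ such pulls and no other failures, the weights of the remaining routes are multiplied by $K/(K-s)$. For $s\le k$ this is at most $1+1/M\le1+\alpha$, so nothing else fails. This proves the first claim.

For $s=K-1$ the factor is $K>1+\alpha$. Hence, if all inputs receive 1, there is a first round in which the factor exceeds $1+\alpha$. In that round $u_jw_j$ fails for every input not previously pulled. Each previously pulled input has lost both its lead and its path to a source. The customer is cut off. ∎

We can now assemble the grid. For a Boolean circuit $C$ with $n$ inputs and $S$ outputs, let $\varphi_C(d)$ be the fraction of outputs that equal 1 on input $d$.

**Theorem 1.** *Given $C$, integers $M\ge1$, $k_a\ge1$, $k_d\ge0$, and a rational $\varepsilon\in(0,1)$, one can construct a connected grid of maximum degree three such that*
$$\left|\frac{\mathrm{val}(\alpha)}{\ell}-\varphi_C(d(\alpha))\right|\le\varepsilon\qquad\text{for all }\alpha\in[1/M,M].$$
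*The construction takes time polynomial in the size of $C$, $M$, $k_a$, $k_d$ and $1/\varepsilon$.*

*Proof.* The digit $d_i$ equals 1 exactly when the binary number $0.d_1\dots d_{i-1}1$ is at most $\theta$. So $d_i$ is the negated output of a comparator whose groups receive $d_1,\dots,d_{i-1},1,0,\dots,0$. Negation is a NAND with one constant input 1. Using $n$ comparators and NAND cells with enough outputs, we obtain an acyclic network that computes $C(d(\alpha))$ and delivers each result from a NAND cell.

Take $K$ copies of this network. Together with $f$ they contain $Z=1+Kn(2M+1)$ customers, regardless of how many outputs the NAND cells have. Put
$$N=\lceil 2(Z+k)/\varepsilon\rceil,\qquad R=\lceil 2(k_d+1)/\varepsilon\rceil.$$
Create $N$ towns for each output of $C$. Input $j$ of each such town is wired to copy $j$ of that output.

The program goes through the gates in topological order, listing each gate's input instructions and then its clock or pause. The wires to the towns come last. The grid has polynomial size, and $\ell=SN+Z$. Fix $\alpha$ and write $\varphi=\varphi_C(d(\alpha))$.

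*Upper bound.* Let $|A|\le k$. Say that a copy is *hit* if $A$ meets one of its cells, or the stem, leads or guards of an instruction that lists one of its ports. These node sets are disjoint for different copies, so at most $k$ copies are hit.

In a copy that is not hit, every executed wire carries the intended value. This follows by induction along the program from Lemmas 3.3 and 3.4, because the executed instructions form a prefix. So a town assigned to an output equal to 0 has at most $k$ inputs pulled. By Lemma 3.5 its customer stays served, unless it is one of the at most $k$ towns that meet $A$. Therefore
$$p_\alpha(A)\le\varphi SN+k+Z\le(\varphi+\varepsilon)\ell.$$

*Lower bound.* Under any mixed defense, some trigger is hardened with probability at most $k_d/R\le\varepsilon/2$. The attacker attacks that trigger alone. If it is not hardened, every instruction is clean and executed, and no cell is attacked. By Lemmas 3.3–3.5, all $\varphi SN$ towns assigned to outputs equal to 1 are lost. Since $SN\ge(1-\varepsilon/2)\ell$,
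$$\mathrm{val}(\alpha)\ge(1-\varepsilon/2)^2\varphi\ell\ge(\varphi-\varepsilon)\ell.\qquad ∎$$

The model gives idle lines capacity zero, but the result does not depend on this convention.

**Proposition 3.1.** *Theorem 1 remains true if all idle lines are given a common capacity $\gamma\in[0,1)$.*

*Proof.* Outside Lemma 3.1(a), we required an idle line to fail only under a full unit of load. We reprove that statement by induction on the round. We may use its consequences for earlier rounds, namely Lemma 3.1(b) and the three forms of option.

Consider a lead that is whole now. The guard options of an instruction have distinct lengths. So if $f$ had used a guard of this lead, its entire unit would have entered from the junction and broken the lead. Other customers reach these guards only through the lead's line at the port. That line has survived, so it never carried more than $\gamma$. Hence no line of these guards has been overloaded, and one guard is whole as before. ∎

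**Corollary 3.1.** *Fix $0<a<b$, $k_a\ge1$ and $k_d\ge0$.*

*(a) Every continuous function $[a,b]\to[0,1]$ is a uniform limit of the curves $\mathrm{val}/\ell$ of grids of maximum degree three.*

*(b) There are such grids with $n^{O(1)}$ nodes in which $\mathrm{val}/\ell$ alternates $\Omega(2^n)$ times on $[a,b]$ between at most $1/n$ and at least $1-1/n$.*

*Proof.* Choose $M$ with $[a,b]\subseteq[1/M,M]$. In (a), the function is uniformly continuous in $\theta$. For large $n$ and $S$ it is therefore uniformly close to a function of $d(\alpha)$ with values in $\{0,1/S,\dots,1\}$, and every such function is $\varphi_C$ for some $C$. For (b), let $C$ output $d_n$ and take $\varepsilon=1/n$. ∎

## 4. Computational Complexity

We next consider a planner who must choose or certify a margin. Fix rationals $0<a<b$ and $0<\varepsilon<1/2$.

**Safe Margin (SM)**
INPUT: A grid, budgets $k_a$ and $k_d$, and a rational number $X$.
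OUTPUT: "Yes" exactly when $\mathrm{val}(\alpha)\le X$ for some $\alpha\in[a,b]$.

**Safe Range (SR)** is the same problem with "every" in place of "some". Table 1 lists the results.

| Setting | SM | SR |
|---|---|---|
| Fixed budgets, one route per customer | P | P |
| Fixed budgets | NP-complete | coNP-complete |
| $k_a$ in the input, $k_d=0$ | $\Sigma_2^p$-complete | coNP-complete |

*Table 1: Complexity of choosing and certifying a margin.*

Let $B$ be the finite set of numbers $\mathit{load}_H(e)/\mathit{load}_G(e)-1$, where $H$ is a subgraph of $G$ and $e$ is a non-idle line of $H$.

**Proposition 4.1.** *Every value of $\mathrm{val}$ on $[a,b]$ is attained at a point of $(\{a\}\cup B)\cap[a,b]$. These points are rationals of polynomial bit length.*

*Proof.* A non-idle line $e$ fails in $H$ exactly when $\alpha$ is smaller than the corresponding element of $B$. The behavior of idle lines does not depend on $\alpha$. So no cascade changes if $\alpha$ is replaced by the largest element of $\{a\}\cup B$ that is at most $\alpha$. Each load is a sum of at most $|V|^2$ fractions with denominators at most $|V|2^m$, which bounds the bit length. ∎

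For fixed budgets and rational $\alpha$, the payoff matrix can be computed in polynomial time, and linear programming gives $\mathrm{val}(\alpha)$. Suppose the model were changed so that a polynomial-time rule, depending only on the current graph, sends each customer's entire demand along one route. All loads would be integers in $[0,\ell]$. We could then try all $O(\ell^2)$ possible ratios, which gives the first row of Table 1. The division of demand among tied routes changes the picture.

**Theorem 2.** *For all fixed $k_a\ge1$ and $k_d\ge0$, SM is NP-complete and SR is coNP-complete. Hardness holds for $X=\ell/2$ on grids of maximum degree three in which every $\alpha\in[a,b]$ has $\mathrm{val}(\alpha)\le\varepsilon\ell$ or $\mathrm{val}(\alpha)\ge(1-\varepsilon)\ell$. For SR it holds even when $\mathrm{val}(a),\mathrm{val}(b)\le\varepsilon\ell$.*

*Proof.* Membership follows from Proposition 4.1. For hardness we reduce from satisfiability [7]. Fix a binary string $\sigma$ such that every number in $[0,1)$ whose digits begin with $\sigma$ lies strictly between $\theta(a)$ and $\theta(b)$.

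Given a formula $\psi$, let $C$ have one output, equal to 0 exactly on the strings $\sigma x$ with $\psi(x)$ true. Apply Theorem 1 with $[a,b]\subseteq[1/M,M]$. Every string $\sigma x$ is $d(\alpha)$ for some $\alpha\in(a,b)$. So a safe margin exists if and only if $\psi$ is satisfiable.

If the output of $C$ is negated, then $a$ and $b$ are safe, and the entire range is safe if and only if $\psi$ is unsatisfiable. ∎

A larger budget lets the attacker supply inputs to the circuit as well.

**Theorem 3.** *If $k_a$ is part of the input and $k_d=0$, then SM is $\Sigma_2^p$-complete and SR is coNP-complete, even on grids of maximum degree three.*

*Proof.* Here $\mathrm{val}(\alpha)=\max_{|A|\le k_a}p_\alpha(A)$, so both memberships follow from Proposition 4.1. Hardness of SR follows from Theorem 2.

For SM we reduce from the $\Sigma_2^p$-complete problem of deciding $\exists x\,\forall y\,\psi(x,y)$ [11]. Let $y$ have $s$ bits and put $k_a=s+1$. Let $C(d,y)=0$ exactly when $d=\sigma x$ for some $x$ with $\psi(x,y)$ true.

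Use the construction of Theorem 1, with $s$ shared NAND cells added at the start of the program. Each has $K$ outputs and two constant inputs 1. Output $j$ of the $i$-th shared cell is wired to copy $j$. That copy takes the received value as $y_i$ and distributes it internally through two negations.

Suppose some $x$ satisfies $\psi(x,y)$ for all $y$, and choose $\alpha\in[a,b]$ with $d(\alpha)=\sigma x$. Whatever happens in the shared cells, a copy that is not hit reads each bit $y_i$ at most once. So its executed wires to towns carry $C(\sigma x,y)=0$ for some $y$, which may depend on the copy. The upper bound in Theorem 1 gives $\mathrm{val}(\alpha)\le\varepsilon\ell$.

Otherwise, for every $\alpha\in[a,b]$ there is a $y$ with $C(d(\alpha),y)=1$. The attacker deletes one trigger. For each $i$ with $y_i=1$, it also deletes the junction of the first input instruction of the $i$-th shared cell, so that this input is never pulled. By Lemma 3.3 every copy receives $y$. No copy or town is attacked, so all towns are lost and $\mathrm{val}(\alpha)\ge(1-\varepsilon)\ell$. Taking $X=\ell/2$ completes the reduction. ∎

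## 5. Safe Upgrades

Raising the margin from $\alpha$ to $\alpha'$ multiplies every capacity by $U=(1+\alpha')/(1+\alpha)$. We now show that the harm this can do decreases in inverse proportion to $U$.

**Theorem 4.** *For every grid, every deleted set $A$ and all $0\le\alpha\le\alpha'$, fewer than $\ell m/U$ customers are served at the end under $\alpha$ but not under $\alpha'$. In particular, there are none if $U\ge\ell m$. For all budgets,*
$$\mathrm{val}(\alpha')\le\mathrm{val}(\alpha)+\ell m/U.$$

*Proof.* Let $H$ be the final graph at margin $\alpha$, and let $E'$ be the set of lines that fail by overload at margin $\alpha'$. No load ever exceeds $\ell$, so each $e\in E'$ has $(1+\alpha')\mathit{load}_G(e)<\ell$. No line of $H$ is overloaded at margin $\alpha$. Hence each line $e\in E'$ present in $H$ satisfies
$$\mathit{load}_H(e)\le(1+\alpha)\mathit{load}_G(e)<\ell/U.$$
The sum of these loads is less than $\ell m/U$.

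The final graph at margin $\alpha'$ is $G-A-E'$. If a customer is served in $H$ but not there, each of its routes in $H$ meets $E'$. It therefore contributes at least 1 to the sum. This proves the first claim. The bound on the value follows because every entry of the payoff matrix increases by less than $\ell m/U$. ∎

For example, a grid with $\mathrm{val}(1/M)\le\ell/4$ and $\mathrm{val}(M)\ge3\ell/4$ must have $m\ge M/2$. So the size in Theorem 1 cannot be made polynomial in $\log M$.

For a given attack, the bound of Theorem 4 has the right order, even without idle lines.

**Theorem 5.** *For all integers $W\ge4$ and $1\le r\le W$, there is a planar grid of maximum degree three, with no idle lines, $\ell\le4W$ and $m\le8W$, and a one-node set $A$ such that, for $\alpha=1$ and $U=W^2/(2r)$,*
$$p_{\alpha'}(A)-p_\alpha(A)=r\ge\frac{\ell m}{64\,U}.$$

*Proof.* Take an upper rail $u_1,\dots,u_W$, a lower rail $v_1,\dots,v_W$, and rungs $u_iw_iv_i$ of length two. The only source is $v_1$. Attach three pendant paths of customers: a *left group* of $W$ at $u_1$, a *right group* of $r$ at $u_W$, and $2W$ more at $v_W$. Then $\ell=3W+r$ and $m=7W+r-2$.

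Initially the left group uses rung 1, and the right group sends $r/W$ through every rung. The line $u_iu_{i+1}$ carries $ir/W$. At any margin of at least 1, the lower rail has capacity at least $4W\ge\ell$ and never fails. The pendant paths never fail either. Let $A=\{w_1\}$.

At margin 1, the left group overloads $u_1u_2$ and rung 2 in the first round, and is cut off. The weights of the right group's routes grow by a factor of at most $W/(W-2)\le2$, so nothing else fails. Thus $p_\alpha(A)=W$.

At margin $\alpha'=W^2/r-1$, rungs $2,\dots,W$ have capacity exactly $W$, and the upper rail has capacity at least $W$. Let $i$ be the first surviving rung. On the upper rail, the left group uses only lines before $u_i$ and the right group only lines after it, so that rail holds. Rung $i$ carries $W$ plus a positive share of the right group, and fails. The later rungs carry at most $r\le W$ and hold. So the rungs fail one by one, and $p_{\alpha'}(A)=W+r$.

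Finally, $\ell m/U\le32W^2\cdot2r/W^2=64r$. ∎

With $r=1$, an upgrade by a factor of at least $\ell m/64$ still loses a customer. With $r=W$, an upgrade by a factor of at least $m/16$ loses an additional quarter of all customers.

## 6. Related Work

Capacities proportional to initial shortest-path loads come from Motter and Lai [8] and Crucitti, Latora and Marchiori [5]. The nearest-source load and the game are due to Shakarian, Lei and Lindelauf [10]. Their hardness results concern best responses at a given margin, and their reductions take that margin large in order to suppress cascades. In Theorem 2 the best responses are easy to compute, and the difficulty comes from the cascade's dependence on the margin.

That more capacity can hurt is known. Asztalos et al. [1] and Moussawi et al. [9] observed non-monotone damage curves in simulations of resistor networks. Yazıcıoğlu, Roozbehani and Dahleh [14] proved that raising selected capacities can cause systemic failure under local routing, and characterized the acyclic topologies in which this can happen. For DC power flow, Bernstein et al. [2] proved non-monotonicity in the initial failure set and in the topology. Bienstock [3] used the critical values of a scaling parameter in cascade control. We know of no earlier result that realizes arbitrary margin–damage curves, shows that choosing a uniform margin is hard against one-node attacks, or gives a tight bound on harmful uniform upgrades.

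Several ingredients of our construction have precedents. Wilkerson and Moschoyiannis [13] built Boolean logic from threshold cascades with added antagonistic interactions. Replication against faulty components goes back to von Neumann [12], and our digit extraction is the standard method of successive approximation. Exponentially many breakpoints occur in parametric network programming [4], and Disser and Skutella [6] encoded NP-hard problems in the runs of network flow algorithms. In our setting there are no freely chosen numbers: lengths and demands equal one, and the graph and the margin determine every capacity.

## 7. Conclusion

On a compact range of positive margins, optimal play imposes essentially no shape on the margin–payoff curve of the cascading failure game. Monotonicity is guaranteed once capacities grow by a factor of $\ell m$, and for individual attacks this order is necessary. These are worst-case results, and they are consistent with the regular behavior measured in [10]. They show that such behavior must come from properties of the particular grid. We leave open whether Theorem 1 holds for planar grids, for grids without idle lines, or for the all-pairs and DC load models.
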